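# A SHORT PROOF OF THE INFORMATION BOUND FOR BANDWIDTH SELECTION UNDER A SLACKNESS CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu and Lin (2000) gave a local minimax lower bound for the relative error of bandwidth selectors in kernel estimation of the $k$th derivative of a density $f$ with smoothness above $2k+4$. We give a short, self-contained proof. It compares the exact optimal bandwidths of two nearby densities and applies the van Trees inequality, so it needs no higher-order bandwidth expansion, auxiliary estimator or semiparametric theory. The moment assumption on the kernel drops to a finite variance for every $k$. We assume that the constraints defining the smoothness class are slack at $f$; it is enough that $|f^{(2k+4)}|$ lie strictly below its envelope. Some condition of this kind is needed by any proof, since without one the bound can fail even at the normal density.

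*Key words and phrases:* Bandwidth selection, characteristic function, density derivatives, local minimax bound, van Trees inequality.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with common density $f$, and fix an integer $k\ge0$. Given a symmetric probability density $w$ and a bandwidth $h>0$, one estimates the derivative $f^{(k)}$ by

$$\hat f_h^{(k)}(x)=\frac1{nh^{k+1}}\sum_{i=1}^n w^{(k)}\Big(\frac{x-X_i}h\Big). \tag{1.1}$$

An optimal bandwidth $h_k(f)$ is any minimizer over $h>0$ of the mean integrated squared error

$$M_k(h;f)=E_f\int\{\hat f_h^{(k)}(x)-f^{(k)}(x)\}^2dx. \tag{1.2}$$

Both $M_k$ and $h_k(f)$ depend on $n$. Because $h_k(f)$ also depends on $f$, it has to be estimated, and one would like to know how accurately this can be done.

For $k=0$, Hall and Marron (1991) showed that the relative error cannot be of smaller order than $n^{-1/2}$, and Fan and Marron (1992) identified the best constant. For general $k$, Wu (1997) constructed selectors whose relative error has asymptotic variance $n^{-1}B_k^2(f)$ when $f$ is smooth enough, where

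$$B_k^2(f)=\frac{4\,\mathrm{Var}\{f^{(2k+4)}(X_1)\}}{(2k+5)^2\,\theta_{k+2}^2(f)},\qquad \theta_i(g)=\int\{g^{(i)}(x)\}^2dx. \tag{1.3}$$

The matching lower bound is the main theorem of Wu and Lin (2000).

Their proof extends that of Fan and Marron and is the only one we know of. It has three stages. First, $h_k(f)$ is expanded to relative accuracy $o(n^{-1/2})$, which takes $\lfloor(k+2)/2\rfloor$ correction terms from Wu (1997). Second, these terms are shown to be harmless by estimating each of them, using moment bounds for the estimators of Bickel and Ritov (1988). Third, a semiparametric minimax theorem is applied to the leading term.

Our aim is to show that none of these stages is needed. A local lower bound depends only on how the optimal bandwidth *changes* when the density is perturbed, and that change can be read from the equation $M_k'=0$. What remains is a problem with one real parameter, which the inequality of van Trees (1968) settles. Using this inequality in place of local asymptotic theory is an established method; see Gill and Levit (1995), Gassiat and Stoltz (2024), and Takatsu and Kuchibhotla (2024).

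In Section 2 we state the bound (Theorem 1), with a weaker assumption on the kernel and an explicit slackness condition on the smoothness class. We also show that the bound is false if the latter is simply omitted (Theorem 2). All proofs are in the Appendix.

## 2. Main Results

Put $m=2k+4$ and $\mu_i=\int|x|^iw(x)dx$. As usual, $\theta_k(w)<\infty$ means that $w$ has a $k$th weak derivative in $L_2$. Fix an integer $j$, numbers $0\le\alpha\le1$ and $M>0$, and a bounded, continuous, integrable envelope $g_0\ge0$. Write

$$[p]_\alpha=\sup_{x\ne y}\frac{|p(x)-p(y)|}{|x-y|^\alpha}.$$

The class of densities and the Hellinger balls are those of Wu and Lin (2000):

$$\mathcal F_{j+\alpha}=\{g\text{ a density}:\ [g^{(j)}]_\alpha\le M,\ |g^{(m)}|\le g_0\}, \tag{2.1}$$

$$H_n(f,C)=\{g\in\mathcal F_{j+\alpha}:\ \|g^{1/2}-f^{1/2}\|_2\le Cn^{-1/2}\}. \tag{2.2}$$

We call the class *slack at* $f$ if at least one of the following holds:

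(a) $[f^{(j)}]_\alpha<M$, and $|f^{(m)}(x_0)|<g_0(x_0)$ at some point $x_0$ with $f(x_0)>0$;

(b) $|f^{(m)}(x)|<g_0(x)$ for all $x$.

**Theorem 1.** *Let $\mu_2<\infty$, $\theta_k(w)<\infty$ and $j+\alpha>2k+4$. If $f\in\mathcal F_{j+\alpha}$ and the class is slack at $f$, then*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\hat h}\sup_{g\in H_n(f,C)}nE_g\Big\{\frac{\hat h-h_k(g)}{h_k(g)}\Big\}^2\ge B_k^2(f), \tag{2.3}$$

*where the infimum is over all measurable functions $\hat h$ of the sample.*

The conclusion is exactly that of Theorem 1 of Wu and Lin (2000), who assume $\mu_{2\lfloor(k+6)/2\rfloor}<\infty$ in place of $\mu_2<\infty$. They state no slackness condition. One is implicit in their Lemma 2, however, because the paths used there have to stay inside $\mathcal F_{j+\alpha}$. The next theorem shows that such paths need not exist.

**Theorem 2.** *Let $w$, $j$ and $\alpha$ be as in Theorem 1. Let $f$ be the standard normal density, $g_0=|f^{(m)}|$ and $M\ge[f^{(j)}]_\alpha$. Then $\mathcal F_{j+\alpha}=\{f\}$. Hence the left side of (2.3) is zero, although $B_k(f)>0$.*

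**Remark 1.** Slackness restricts the choice of $M$ and $g_0$ rather than the smoothness or shape of $f$. For *every* $f\in\mathcal F_{j+\alpha}$, condition (b) holds once $g_0(x)$ is replaced by $g_0(x)+\eta e^{-x^2}$, with $\eta>0$ arbitrarily small and $M$ unchanged. Thus, if (2.1) is read as asking only that some envelope exist, (2.3) holds with no added assumption.

**Remark 2.** For fixed $M$ and $g_0$, Theorem 1 leaves out two situations. In the first, $|f^{(m)}|=g_0$ throughout $\{f>0\}$. In the second, $[f^{(j)}]_\alpha$ equals $M$ and $|f^{(m)}|$ also touches $g_0$. Theorem 2 contains a counterexample of each kind. We do not claim that (2.3) fails for every such $f$.

**Remark 3.** Several devices in the proof are borrowed. The Fourier form of (1.2) goes back to Watson and Leadbetter (1963). For $k=0$, the existence and limit behavior of its minimizer were studied by Chacón, Montanero, Nogales and Pérez (2007). Linearizing a first-order condition is the standard way to analyze a particular selector, as in Hall and Marron (1987); here it is applied to the target instead. The least favorable direction is that of Bickel and Ritov (1988). Moving the center of the submodel away from the constraints is in the spirit of the bounds for tangent cones in van der Vaart (1989).

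## 3. Concluding Remarks

The usual first-order approximation to $h_k(f)$ typically has a relative error of order $n^{-2/(2k+5)}$, far above the precision $n^{-1/2}$ at issue in (2.3). This is why the earlier proof needs correction terms, and more of them as $k$ grows. Nearby densities share almost the same error, however, and it cancels in the ratio of their optimal bandwidths. Working with that ratio gives one argument for all $k$ and explains why two moments of the kernel suffice.

## Appendix. Proofs

Write $h(g)=h_k(g)$, $\mathcal F=\mathcal F_{j+\alpha}$ and $\theta=\theta_{k+2}(f)$. With the convention $0/0=0$, define the seminorm

$$N(p)=\max\Big\{\frac{[p^{(j)}]_\alpha}M,\ \sup_x\frac{|p^{(m)}(x)|}{g_0(x)}\Big\},$$

so that $\mathcal F$ consists of the densities with $N\le1$. Let $\psi_p(\lambda)=\int e^{i\lambda x}p(x)dx$. If $p$ is integrable and $N(p)<\infty$, then $p^{(m)}$ is continuous, bounded and integrable, and

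$$(1+\lambda^m)|\psi_p(\lambda)|\le\|p\|_1+N(p)\|g_0\|_1. \tag{A.1}$$

We use two lemmas, both under the assumptions of Theorem 1. The first describes the response of the optimal bandwidth to a small change of density. It does not use slackness.

**Lemma 1.** *Let $f_n$ and $\tilde f_n=f_n+t_nv_n$ belong to $\mathcal F$, where $t_n\to0$, $f_n\to f$ and $v_n\to v$ in $L_1$, and $N(v_n)$ is bounded. Then both densities have optimal bandwidths for large $n$, and for any choice of these,*

$$\frac{h(\tilde f_n)}{h(f_n)}=1+t_n\{D(v)+o(1)\},\qquad D(v)=\frac{2(-1)^{k+1}}{(2k+5)\theta}\int f^{(m)}v.$$

The second lemma makes room for perturbations. It is needed only when $N(f)=1$, since otherwise $q_\delta=f$ will do.

**Lemma 2.** *For all small $\delta>0$ there is a density $q_\delta$ with $N(q_\delta)\le1-\delta/5$ and $\|q_\delta^{1/2}-f^{1/2}\|_2=O(\delta)$.*

**Proof of Lemma 1.** By Parseval's identity, for $g\in\mathcal F$,

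$$M_k(h;g)=\frac1{2\pi}\int\lambda^{2k}\Big[\frac{\psi_w^2(h\lambda)\{1-|\psi_g(\lambda)|^2\}}n+\{1-\psi_w(h\lambda)\}^2|\psi_g(\lambda)|^2\Big]d\lambda.$$

Put $\epsilon=n^{-1/(2k+5)}$ and $h=\epsilon s$. Then

$$L_n(s;g):=\epsilon^{-4}M_k(\epsilon s;g)=\theta_k(w)s^{-2k-1}+Q_n(s;g,g),$$

where $Q_n$ is the symmetric bilinear form

$$Q_n(s;p,q)=\frac1{2\pi}\int K_n(s,\lambda)\,\lambda^{2k}\,\mathrm{Re}\{\psi_p(\lambda)\overline{\psi_q(\lambda)}\}\,d\lambda,$$

$$K_n=V_n^2-\epsilon^{2k+1}\psi_w^2(\epsilon s\lambda),\qquad V_n=\epsilon^{-2}\{1-\psi_w(\epsilon s\lambda)\}.$$

Both $V_n$ and $\partial_sV_n$ vanish at $s=0$. The second derivative $\partial_s^2V_n=-\lambda^2\psi_w''(\epsilon s\lambda)$ is bounded in absolute value by $\mu_2\lambda^2$ and tends to $\mu_2\lambda^2$ uniformly for bounded $s$. Hence, for each $\lambda$ and $b>0$, $K_n(\cdot,\lambda)$ converges to $\mu_2^2\lambda^4s^4/4$ in $C^2[0,b]$, and its norm there is $O(1+\lambda^4)$ uniformly in $n$. By (A.1), dominated convergence and Parseval's identity,

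$$L_n(s;f_n)\ \text{ and }\ L_n(s;\tilde f_n)\ \longrightarrow\ L(s):=\theta_k(w)s^{-2k-1}+\tfrac14\mu_2^2\theta s^4, \tag{A.2}$$

$$Q_n(s;f_n+\tilde f_n,v_n)\ \longrightarrow\ \tfrac12\mu_2^2\gamma s^4,\qquad \gamma=(-1)^k\int f^{(m)}v, \tag{A.3}$$

in $C^2$ on compact subintervals of $(0,\infty)$. The function $L$ has a unique minimizer $s_*$, and $L'(s_*)=0$ gives $L''(s_*)=(2k+5)\mu_2^2\theta s_*^2>0$.

Next we locate the minimizers of $L_n$. The continuous function $1-\psi_w(y)$ is asymptotic to $\mu_2y^2/2$ at zero, is positive elsewhere, and tends to one at infinity. It is therefore at least $c\min(y^2,1)$ for some $c>0$, so $V_n\ge c\lambda^2\min(s^2,\epsilon^{-2})$ for $|\lambda|\le1$. The negative term of $K_n$ contributes $O(\epsilon^{2k+1})$ to $L_n$, uniformly in $s$. Thus, for some $c'>0$ and all large $n$,

$$L_n(s;f_n)\ge\theta_k(w)s^{-2k-1}+c'\min(s^4,\epsilon^{-4})-1,\qquad s>0.$$

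Since $L_n(1;f_n)$ is bounded, minimizers exist and lie in a fixed compact subinterval of $(0,\infty)$. The same holds for $\tilde f_n$. By (A.2), $s_n=h(f_n)/\epsilon$ and $\tilde s_n=h(\tilde f_n)/\epsilon$ both tend to $s_*$.

By bilinearity, $L_n(s;\tilde f_n)=L_n(s;f_n)+t_nQ_n(s;f_n+\tilde f_n,v_n)$. Subtracting the two first-order conditions, and using the mean value theorem with (A.2) and (A.3), we obtain

$$\begin{aligned}0&=L_n'(\tilde s_n;f_n)-L_n'(s_n;f_n)+t_nQ_n'(\tilde s_n;f_n+\tilde f_n,v_n)\\&=(\tilde s_n-s_n)\{(2k+5)\mu_2^2\theta s_*^2+o(1)\}+t_n\{2\mu_2^2\gamma s_*^3+o(1)\}.\end{aligned}$$

Solving for $(\tilde s_n-s_n)/s_n$ proves the lemma. ∎

**Proof of Lemma 2.** It suffices to find $p=p_\delta\ge0$ with

$$N(p)\le1+\delta/2,\qquad \int p\ge1+3\delta/4,\qquad \|p^{1/2}-f^{1/2}\|_2=O(\delta). \tag{A.4}$$

Indeed, $q_\delta=p/\int p$ then has $N(q_\delta)\le1-\delta/5$ for $\delta\le1/3$, and $\|q_\delta^{1/2}-p^{1/2}\|_2=\|p^{1/2}\|_2-1=O(\delta)$.

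Under (a), take a $C^\infty$ density $u_0$ supported in a compact interval on which $f>0$ and $|f^{(m)}|<g_0$. Then $p=f+\delta u_0$ has $N(p)\le1$ for small $\delta$, has integral $1+\delta$, and satisfies $\|p^{1/2}-f^{1/2}\|_2^2\le\delta^2\int u_0^2/f$.

Under (b) the Hölder constraint may be tight, so we add mass by stretching $f$. Note first that $f,f',\ldots,f^{(j)}$ are bounded. Indeed, the Taylor polynomial of degree $j$ at $x$ is within $M$ of $f$ on $[x,x+1]$, so its $L_1$ norm there is at most $1+M$, which bounds its coefficients.

Choose $z\in C_c^\infty(\mathbb R)$ with $z'(0)=1$ and $z'\ge-1/(4j+4)$. For $R\ge1$ put

$$p=f\circ T,\qquad T(x)=x-\delta Rz(x/R).$$

For small $\delta$ we have $0<T'\le\tau:=1+\delta/(4j+4)$, and each higher derivative of $T$ is $O(\delta/R)$. The chain rule gives

$$p^{(j)}=(T')^j\,(f^{(j)}\circ T)+r,$$

where each term of $r$ is a multiple of some $f^{(i)}\circ T$, $i<j$, times derivatives of $T$, at least one of order two or more. Hence $r$ and $r'$ are uniformly $O(\delta/R)$, and so is $[r]_\alpha$.

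If $\alpha>0$, then $[(T')^j]_\alpha=O(\delta R^{-\alpha})$, so the leading term has seminorm at most $M\tau^{j+1}+O(\delta R^{-\alpha})$. If $\alpha=0$, the values of $f^{(j)}$ lie in a closed interval $J$ of length $M$, which contains zero because $f^{(j-1)}$ is bounded. The leading term then takes values in $\tau^jJ$ and has seminorm at most $M\tau^j$.

Since $\tau^{j+1}=1+\delta/4+O(\delta^2)$, in both cases we can fix $R$ so large that $[p^{(j)}]_\alpha\le M(1+\delta/2)$ for all small $\delta$, and also $\int f(x)z'(x/R)dx>3/4$.

Now $p=f$ outside a fixed compact interval. On that interval $p^{(m)}\to f^{(m)}$ uniformly as $\delta\to0$, so (b) gives $|p^{(m)}|\le g_0$ for small $\delta$. This proves the first part of (A.4). The second follows from Taylor's formula and integration by parts:

$$\int p=1+\delta\int f(x)z'(x/R)dx+O(\delta^2).$$

For the third we use the classical inequality of Glaeser (1963). With $A=\sup|f''|/2$, we have $0\le f(x+y)\le f(x)+f'(x)y+Ay^2$ for all $y$. This forces $f'(x)^2\le4Af(x)$, and hence $f^{1/2}(x+y)\le f^{1/2}(x)+A^{1/2}|y|$. So $p^{1/2}-f^{1/2}$ is uniformly $O(\delta)$, and it vanishes outside a fixed compact interval. ∎

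**Proof of Theorem 1.** We may assume $B_k(f)>0$. Let $U$ be the open set $\{f>0,\ g_0>0\}$ and take $u\in C_c^\infty(U)$, so that $N(u)<\infty$. Ratios with numerator $u$ are read as zero off its support. Put $\bar u=\int u$, $v=u-\bar uf$ and $S=u/f$. With moments taken under $f$,

$$I:=\mathrm{Var}\,S(X_1)=\int\frac{u^2}f-\bar u^2,\qquad \int f^{(m)}v=\mathrm{Cov}\{f^{(m)}(X_1),S(X_1)\}.$$

We consider only those $u$ for which this covariance is nonzero. Then $I>0$ and $D=D(v)\ne0$.

*The submodel.* Fix $a>0$ and put $r_n=an^{-1/2}$. Let $f_n$ be the density $q_\delta$ of Lemma 2 with $\delta=5r_n\{N(u)+|\bar u|\}$, and define

$$v_n=u-\bar uf_n,\qquad f_{n,t}=f_n+tv_n,\qquad |t|\le r_n.$$

Then $N(v_n)\le N(u)+|\bar u|$, so $N(f_{n,t})\le1$ by the triangle inequality.

Hellinger convergence gives $f_n\to f$ and $v_n\to v$ in $L_1$. By (A.1) and Fourier inversion, $f_n\to f$ uniformly as well. Thus for large $n$ the functions $S_n=u/f_n-\bar u$ are uniformly bounded, with $\int S_nf_n=0$ and $\int S_n^2f_n\to I$. It follows that $f_{n,t}=f_n(1+tS_n)$ is a density and that $|f_{n,t}^{1/2}-f_n^{1/2}|\le|tS_n|f_n^{1/2}$. Together with Lemma 2, this shows that for some $C=C(a,u)$ and all large $n$,

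$$f_{n,t}\in H_n(f,C),\qquad |t|\le r_n. \tag{A.5}$$

*Estimating $t$.* We include the short argument for the van Trees inequality. Consider the probability density

$$\Pi(x,t)=r_n^{-1}\cos^2\Big(\frac{\pi t}{2r_n}\Big)\prod_{i=1}^nf_{n,t}(x_i)\qquad\text{on }\mathbb R^n\times[-r_n,r_n].$$

It vanishes at $t=\pm r_n$, so $\int\{\hat t(x)-t\}\,\partial_t\Pi\,dt=\int\Pi\,dt$ for every statistic $\hat t$. Integrating over $x$ and applying the Cauchy–Schwarz inequality gives

$$1\le\iint(\hat t-t)^2\,\Pi\ \cdot\iint(\partial_t\log\Pi)^2\,\Pi.$$

Given $t$, the scores $S_n(X_i)/\{1+tS_n(X_i)\}$ are independent and centered, and their variance $\int S_n^2f_n/(1+tS_n)$ tends to $I$ uniformly in $t$. The cosine factor contributes $\pi^2/r_n^2$. The last double integral is therefore $n\{I+\pi^2/a^2+o(1)\}$, and

$$\inf_{\hat t}\sup_{|t|\le r_n}nE_{f_{n,t}}(\hat t-t)^2\ge\frac1{I+\pi^2/a^2+o(1)}. \tag{A.6}$$

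*Estimating the bandwidth.* Lemma 1 applies to every sequence $t_n$ with $|t_n|\le r_n$. Hence

$$\frac{h(f_{n,t})}{h(f_n)}=1+Dt+e_n(t),\qquad \sup_{|t|\le r_n}|e_n(t)|=o(n^{-1/2}).$$

Any selector $\hat h$ defines a statistic $\hat t=\{\hat h/h(f_n)-1\}/D$, and

$$\frac{\hat h-h(f_{n,t})}{h(f_{n,t})}=\frac{D(\hat t-t)-e_n(t)}{1+Dt+e_n(t)}.$$

The denominator tends to one uniformly in $t$, and $e_n$ does not depend on $\hat h$. By Minkowski's inequality, (A.5) and (A.6), for every $C\ge C(a,u)$,

$$\liminf_{n\to\infty}\ \inf_{\hat h}\sup_{g\in H_n(f,C)}nE_g\Big\{\frac{\hat h-h(g)}{h(g)}\Big\}^2\ge\frac{D^2}{I+\pi^2/a^2}.$$

Letting $C\to\infty$ and then $a\to\infty$, we see that the left side of (2.3) is at least

$$D^2/I=B_k^2(f)\,\mathrm{Corr}^2\{f^{(m)}(X_1),S(X_1)\}.$$

It remains to choose $u$. The function $ff^{(m)}$ vanishes off $U$ and belongs to $L_2(U,dx/f)$, in which $C_c^\infty(U)$ is dense. So

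$$E_f\{S(X_1)-f^{(m)}(X_1)\}^2=\int_U\frac{(u-ff^{(m)})^2}f$$

can be made arbitrarily small. The correlation then tends to one, which proves (2.3). ∎

**Proof of Theorem 2.** Since $m$ is even, $f^{(m)}=Pf$, where $P$ is the monic Hermite polynomial of degree $m$. Clearly $f\in\mathcal F$. Let $g\in\mathcal F$, and let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero. Integration by parts gives

$$\int g^{(m)}(x)P(x)\chi(x/R)\,dx=\int g(x)\,\frac{d^m}{dx^m}\{P(x)\chi(x/R)\}\,dx.$$

By Leibniz's rule, the derivative on the right is bounded uniformly in $x$ and $R\ge1$, and it tends to $m!$ as $R\to\infty$. On the left, $|g^{(m)}P|\le P^2f$. Dominated convergence gives $\int g^{(m)}P=m!$. The same holds for $f$, so

$$\int\{f^{(m)}-g^{(m)}\}P=0.$$

The integrand equals $P^2f-g^{(m)}P\ge0$, so $g^{(m)}=f^{(m)}$ almost everywhere, and hence everywhere by continuity. Thus $g-f$ is an integrable polynomial, and $g=f$.

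The nonrandom selector $\hat h=h(f)$ therefore has zero risk on $H_n(f,C)$. On the other hand $B_k(f)>0$, because $f>0$ and $f^{(m)}$ is continuous and not constant. ∎
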